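# Transfer principles compatible with the vector Lorenz order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Henry, Pass and Rivero compare multi-attribute allocations through their Lorenz maps, which are integrals of optimal transport quantiles. We ask which transfer principles can be added to this Lorenz order. By a transfer principle we mean approval of one mean preserving reallocation at every location and scale. We consider transitive and continuous, possibly incomplete, rankings of finitely supported positive allocations of two or more resources. A nontrivial such ranking respects both the Lorenz order and a given principle if and only if the principle is a special case of Kolm's uniform majorization. In particular, the Lorenz order forces universal indifference when it is combined with aversion to correlation, with preference for correlation, with Pigou–Dalton transfers of one resource from an individual who is richer in all resources, or with the Lorenz zonoid order. The characterization fails for a single resource.

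*Keywords*: Multidimensional inequality, Lorenz map, transfer principle, correlation increasing switch, uniform majorization, optimal transport

*JEL codes*: D63

## Introduction

With a single resource, the Lorenz order is a starting point for further normative commitments. It is equivalent to the Pigou–Dalton principle, and a planner who wants to rank crossing Lorenz curves can add other principles to it, such as the transfer sensitivity of Shorrocks and Foster (1987).

With several resources, there are competing transfer principles. Kolm (1977) approves of averaging endowments with a doubly stochastic matrix, which is known as uniform majorization. Tsui (1999), following Atkinson and Bourguignon (1982), approves of switches that reduce the correlation between resources. Fleurbaey and Trannoy (2003) and Müller and Scarsini (2012) study transfers from an individual who has more of everything to one who has less of everything.

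Fan, Henry, Pass and Rivero (2022), hereafter FHPR, start from the curve instead. They integrate the vector quantile of an allocation over the lowest ranks and compare the resulting Lorenz maps pointwise. Their order does not satisfy uniform majorization. They argue against that principle, because averaging can increase correlation, and they show that their order ranks certain rank preserving transfers that raise dependence. Since the order is incomplete, one would expect to be able to add the transfer principle of one's choice to it, for instance by selecting a suitable index among those it allows.

We ask when this is possible. Consider transitive and continuous rankings of allocations of at least two resources, and principles that approve of a fixed mean preserving reallocation at every location and scale. The principles that can be added to the Lorenz order turn out to be exactly the special cases of uniform majorization. Adding any other one makes all finitely supported positive allocations indifferent. Thus every nonconstant continuous index that respects the Lorenz order, including the Gini index of FHPR, sometimes falls after a correlation increasing switch. It also sometimes rises after a transfer from a rich to a poor individual. Moreover, the Lorenz order and the Lorenz zonoid order of Koshevoy and Mosler (1996) have no nontrivial continuous common extension.

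The closest earlier result is theorem 4 of Galichon and Henry (2012). FHPR deduce from it that uniform majorization and comonotonic independence single out one social evaluation functional, up to affine transformations. That functional gives the easy half of our characterization. For the other half, we assume no independence axiom, functional form, differentiability or completeness. Conflicts involving multidimensional transfers also appear in Fleurbaey and Trannoy (2003), where they come from the Pareto principle and heterogeneous preferences. Here there are no individual preferences, and the conflict comes from the way vector ranks respond to a transfer.

*Plan of the paper.* Section 1 defines rankings and transfer principles. Section 2 states the characterization, explains it and derives its consequences. Section 3 gives a numerical illustration. Proofs are in the appendix.

## 1. Inequality criteria and transfer principles

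### 1.1. Lorenz compatible criteria

Let $C=[0,1]^d$, let $U$ be uniform on $C$, let $e_1,\dots,e_d$ be the coordinate vectors and let $\mathbf 1=(1,\dots,1)$. As in FHPR, each resource is divided by its mean. We work on the set $\mathcal D$ of finitely supported distributions on $(0,\infty)^d$ with mean $\mathbf 1$.

The *vector quantile* of $P\in\mathcal D$ is the almost everywhere unique gradient $Q_P=\nabla\psi_P$ of a convex function such that $Q_P(U)$ has distribution $P$. The function $\psi_P$ is the *potential* of $P$. The *Lorenz map* is
$$\mathcal L_P(r)=\int_{[0,r]}Q_P(u)\,du,\qquad r\in C.$$
We write $P\succcurlyeq_{\mathcal L}P'$ if $\mathcal L_P(r)\ge \mathcal L_{P'}(r)$ componentwise for all $r$.

We write $P_k\to P$ if $P_k$ converges weakly to $P$, the supports lie in one compact subset of $(0,\infty)^d$, and the number of atoms is bounded.

**Definition 1 (Criterion).** A *criterion* is a reflexive and transitive relation $\succsim$ on $\mathcal D$, read "is at least as equal as". Its symmetric part is denoted $\sim$. A criterion is

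1. *Lorenz compatible* if $P\succcurlyeq_{\mathcal L}P'$ implies $P\succsim P'$;
2. *continuous* if $P_k\succsim P_k'$ for all $k$, $P_k\to P$ and $P'_k\to P'$ imply $P\succsim P'$;
3. *trivial* if $P\sim P'$ for all $P,P'\in\mathcal D$.

An inequality index $I$ defines the criterion $P\succsim P'\iff I(P)\le I(P')$. This criterion is continuous as soon as $I$ is a continuous function of the atoms and their nonnegative weights, for each number of atoms. Two continuous Lorenz compatible examples come from FHPR. One is the Gini index
$$G(P)=1-\frac{2^d}{d}\int_C\mathbf 1\cdot\mathcal L_P(r)\,dr.$$
The other is the index $-S_{UM}$, where
$$S_{UM}(P)=1-\int_C u\cdot Q_P(u)\,du .$$

### 1.2. Transfer principles and examples

Call a finitely supported signed measure $s$ on $\mathbb R^d$ *balanced* if $\int ds=0$ and $\int x\,ds=0$. A reallocation that moves $k$ individuals from endowments $x^i$ to endowments $y^i$ with the same total is described by the balanced measure $\sum_i(\delta_{y^i}-\delta_{x^i})$.

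**Definition 2 (Transfer principle).** A *pattern* is a nonzero balanced measure $s$. A *copy* of $s$ is a positive multiple of its image under a map $x\mapsto x_0+\lambda x$ with $x_0\in\mathbb R^d$ and $\lambda>0$. A criterion *approves* $s$ if $P'\succsim P$ whenever $P,P'\in\mathcal D$ and $P'-P$ is a copy of $s$.

**Definition 3 (Averaging pattern).** A pattern $s$ is *averaging* if $\int f\,ds\le0$ for every convex $f:\mathbb R^d\to\mathbb R$.

Uniform majorization is monotonicity in the concave order, so it amounts to approval of all averaging patterns. None of the following patterns is averaging. In each case we give a convex $f$ with $\int f\,ds>0$.

**Example 1 (Correlation switches).** The correlation decreasing switch is $s=\delta_{e_1}+\delta_{e_2}-\delta_0-\delta_{e_1+e_2}$. Take $f=(x_1-x_2)^2$. A planner who regards the two resources as complements may approve the correlation increasing switch $-s$ instead. For $-s$, take $f=(x_1+x_2)^2$.

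**Example 2 (Transfer from rich to poor).** One individual has three more units of every resource than another, and gives the latter one unit of the first resource. The pattern is $s=\delta_{e_1}+\delta_{3\cdot\mathbf 1-e_1}-\delta_0-\delta_{3\cdot\mathbf 1}$. Take $f=(x_1-x_2)^2$.

**Example 3 (Transfer sensitivity).** A progressive transfer combined with an equal regressive transfer higher in the distribution gives $s=\delta_{3e_1}-3\delta_{2e_1}+3\delta_{e_1}-\delta_0$. Take $f=(x_1-2)_+$.

**Example 4 (A transfer that equalizes budgets at all prices).** Consider the triangle with vertices $0,6e_1,6e_2$. Three individuals at the vertices and three at the centroid move to the midpoints of the sides:
$$s=2(\delta_{3e_1}+\delta_{3e_2}+\delta_{3e_1+3e_2})-(\delta_0+\delta_{6e_1}+\delta_{6e_2})-3\delta_{2e_1+2e_2}.$$
Take $f=\max\{-x_1,-x_2,x_1+x_2-6\}$, for which $\int f\,ds=6$.

The inequality of Popoviciu (1965) states that, for convex $g:\mathbb R\to\mathbb R$,
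$$2\sum_{i<j}g\Big(\frac{t_i+t_j}2\Big)\le\sum_{i=1}^3g(t_i)+3g\Big(\frac{t_1+t_2+t_3}3\Big).$$
Hence $\int g(n\cdot x)\,ds\le0$ for every vector $n$ and every convex $g$. The gap between convex functions of linear forms and general convex functions is well known; see Elton and Hill (1992) and, for Popoviciu's inequality, Bencze, Niculescu and Popovici (2010).

## 2. Compatibility with Lorenz dominance

### 2.1. The characterization

Our main result is the following.

**Proposition 1.** *Let $d\ge2$ and let $s$ be a pattern.*

1. *If $s$ is averaging, then $-S_{UM}$ defines a nontrivial continuous Lorenz compatible criterion that approves $s$.*
2. *If $s$ is not averaging, then every continuous Lorenz compatible criterion that approves $s$ is trivial.*

Part 2 is proved in two stages, which are linked by the following notion.

**Definition 4 (Interior transfer).** We say that $P^+$ is obtained from $P^-$ by an *interior transfer* if they have potentials $\psi^+\ge\psi^-$ on $C$ that coincide near the boundary of $C$. A criterion is *interior neutral* if $P^+\sim P^-$ for every such pair in $\mathcal D$.

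For a Lipschitz function $\phi$ on $C$, set $\Lambda\phi(r)=\int_{[0,r]}\nabla\phi$. If $\phi$ vanishes on the boundary of $C$, then
$$\Lambda_j\phi(r)=\int_{[0,r_{-j}]}\phi(r_j,u_{-j})\,du_{-j},\tag{2.1}$$
where the subscript $-j$ omits coordinate $j$. Interior transfers therefore raise the Lorenz map.

**Proposition 2.** *Let $d\ge2$. A continuous Lorenz compatible criterion that approves a pattern which is not averaging is interior neutral.*

A pattern that is not averaging can be applied to a small group so that the potential changes only on a small ball of ranks, and falls there on average. By (2.1), the Lorenz map only sees integrals of the potential over hyperplanes. Many such transfers, placed on a tilted lattice, therefore have almost the same effect on the Lorenz map as the reverse of an interior transfer. A Lorenz improvement then resets the groups, and the operation can be repeated.

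**Proposition 3.** *Let $d\ge2$. A continuous interior neutral criterion that approves some pattern is trivial.*

This stage makes no use of the Lorenz order. Interior neutrality lets us insert and remove small groups freely. By applying the pattern to suitably placed groups, we can move weight in either direction along certain affine dependencies between atoms. These moves connect a dense set of allocations.

### 2.2. Consequences for indices and for other orders

The violations implied by proposition 1 occur in ordinary finite populations.

**Proposition 4.** *Let $d\ge2$ and let $I$ be a nonconstant, continuous, Lorenz compatible index on $\mathcal D$. Let $s=\sum_{i=1}^k(\delta_{y^i}-\delta_{x^i})$ be a pattern that is not averaging. Then, in some finite population of equally weighted individuals, one copy of $s$ involving at most $k$ individuals strictly increases $I$.*

This applies to the Gini index $G$ and to each of examples 1 to 4.

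Next, recall that the Lorenz zonoid of $P$ is the set of points $(\int\phi\,dP,\int x\phi\,dP)$ with $0\le\phi\le1$. The zonoid order deems $P$ at least as equal as $P'$ if its zonoid is contained in that of $P'$.

**Proposition 5.** *Let $d\ge2$. A continuous Lorenz compatible criterion is trivial if it also respects the zonoid order, or if it is indifferent between any two allocations with the same marginals.*

So every nonconstant continuous index that respects the zonoid order, or that depends on the marginals alone, strictly reverses some comparison made by the Lorenz map.

The zonoid order has no such conflict with correlation aversion. The index $\int(\mathbf 1\cdot x)^2dP$ respects that order, and approves both the correlation decreasing switch and example 2.

### 2.3. Role of the assumptions

1. *Dimension.* Proposition 1 fails for $d=1$. The index $-\int\log x\,dP$ is continuous and Lorenz compatible, and it approves example 3.

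2. *Continuity.* This assumption cannot be dropped. Rank the identical allocation $\delta_{\mathbf 1}$ strictly first, and declare all other allocations indifferent. This criterion is Lorenz compatible, because $\delta_{\mathbf 1}$ is the unique maximizer of $S_{UM}$ (see the proof of proposition 1). It approves every pattern whose negative part has at least two atoms.

3. *Domain.* The set $\mathcal D$ is dense in the set of all normalized allocations for the 1-Wasserstein distance. A criterion on that larger set whose graph is closed for this distance is trivial once it is trivial on $\mathcal D$.

4. *Normalization.* The proofs work with any fixed positive mean in place of $\mathbf 1$. They therefore cover the unnormalized Lorenz map that FHPR also consider. The conclusion is then indifference between any two finitely supported positive allocations with the same mean.

## 3. Numerical illustration

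For the Gini index, a violation can be computed by hand. Take $d=2$ and 100 individuals. Suppose that 47 hold $(1.8,1.4)$, 47 hold $(0.2,0.6)$, three hold $(1.8,0.6)$ and three hold $(0.2,1.4)$. Three correlation increasing switches produce a society in which 50 individuals are rich in both resources and 50 are poor in both. These switches *lower* $G$ from $0.3768$ to $0.3750$.

To check this, let $v=u-\mathbf 1/2$ and $q=\mathbf 1\cdot Q-2$. In both allocations $q$ is odd in $v$, so that $G=\int(v_1+v_2)\,q\,dv$. After the switches, $q=1.2\operatorname{sign}(2v_1+v_2)$, and
$$G=1.2\,(11/48+4/48)=0.375.$$

Before the switches, the potential is
$$u_1+u_2+\max\{|0.8v_1+0.4v_2|,\ |0.8v_1-0.4v_2|-0.32\}.$$
The holders of $(1.8,0.6)$ have $v$ in the rectangle $R=[0.2,0.5]\times[-0.5,-0.4]$. Let $T$ be the triangle $R\cap\{2v_1+v_2<0\}$. On $R$, the earlier $q$ exceeds the later one by $-0.8+2.4\cdot1_T$. The change on $-R$ is symmetric, and there is none elsewhere. The integrals of $v_1+v_2$ over $R$ and $T$ are $-0.003$ and $-0.000625$. The earlier Gini index is therefore larger by $2(0.0024-0.0015)=0.0018$.

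## Concluding remarks

The transfers that the vector Lorenz order is known to rank are specified through vector ranks, which depend on the whole distribution. Classical transfer principles refer only to the endowments of the individuals involved. We have shown that, with several resources, a nontrivial continuous ranking can combine the Lorenz order with a principle of the second kind only if that principle is averaging. A planner who accepts Lorenz dominance and continuity must therefore give up correlation aversion as a general rule.

Two questions remain open. Our proof passes to limits, and we do not know whether a finite chain of Lorenz improvements and correlation decreasing switches can form a nontrivial cycle. We also do not know whether, without comonotonic independence, every continuous Lorenz compatible index that satisfies uniform majorization is a function of $S_{UM}$.

## Appendix A. Additional details and results

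Throughout the appendices, $d\ge2$.

### A.1. Polyhedral potentials

A function is *polyhedral* if it is the maximum of finitely many affine functions, called its *pieces*. We name a piece by its slope. A piece is *active* where it attains the maximum, and the set of such points is its *cell*. For polyhedral $\psi$, let $P_\psi$ be the distribution of $\nabla\psi(U)$.

By Aurenhammer, Hoffmann and Aronov (1998), every $P\in\mathcal D$ has a potential
$$\psi_P(u)=\max_{x\in\operatorname{supp}P}\{x\cdot u-h_x\}.$$
By McCann (1995), the potential is unique on $C$ up to a constant. Where a normalization is needed, we take $\psi_P(0)=0$.

If $P_k\to P$, uniqueness and the Arzelà–Ascoli theorem give $\psi_{P_k}\to\psi_P$ uniformly on $C$. Hence $Q_{P_k}\to Q_P$ boundedly and almost everywhere. Since $h_x=\max_{u\in C}\{x\cdot u-\psi_P(u)\}$, the pieces of $\psi_P$ depend continuously on the atoms and their positive weights.

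We often use the following fact, which holds because the gradient of a compactly supported Lipschitz function has integral zero.

**(F)** If two polyhedral functions coincide near the boundary of a bounded open set, then the images of Lebesgue measure on that set under their gradients differ by a balanced measure.

### A.2. Inserting a small group

Let $T$ be a $d$-dimensional simplex, let $F(u)=\max_{x\in T}x\cdot u$, and let $Z$ be a nonempty finite subset of the interior of $T$. For $z\in Z$, let $\kappa_z$ be $\delta_z$ minus the probability measure on the vertices of $T$ with mean $z$. For $t\in\mathbb R^Z$, set
$$\beta_t(u)=\max\Big\{F(u),\ \max_{z\in Z}(z\cdot u+t_z)\Big\},\qquad V(t)=\int_{\mathbb R^d}(\beta_t-F),$$
and let $w_z(t)$ be the volume of $\{\nabla\beta_t=z\}$.

The next lemma is the classical variational argument for Minkowski's problem, which also underlies Aurenhammer, Hoffmann and Aronov (1998).

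**Lemma 1.**

1. *We have $\beta_t=F$ outside a ball centered at the origin. On any larger ball, replacing $F$ by $\beta_t$ adds $\sum_zw_z(t)\kappa_z$ to the image of Lebesgue measure under the gradient.*
2. *Every $w\in(0,\infty)^Z$ equals $w(t)$ for some $t$. Replacing $t$ by $\lambda t$, with $\lambda>0$, multiplies $w$ by $\lambda^d$ and the radius of the ball by $\lambda$.*
3. *For all $t$ and $t'$, we have $V(t)-V(t')\ge d^{-1}\,(w(t)-w(t'))\cdot t'$.*

*Proof.* For each $z$, the function $F(u)-z\cdot u$ lies between two positive multiples of $|u|$. This gives the ball. The rest of part 1 follows from (F), since a balanced measure on the vertices of $T$ is zero.

The function $V$ is convex, and dominated convergence gives $\nabla V=w$. The identity $\beta_{\lambda t}(\lambda u)=\lambda\beta_t(u)$ gives the scaling, and shows that $V$ is homogeneous of degree $d+1$. Moreover, $V(t)$ is at least a positive multiple of $(\max_zt_z)_+^{d+1}$. So for $w>0$, the function $w\cdot t-V(t)$ tends to $-\infty$ as $|t|\to\infty$. A maximizer satisfies $w(t)=w$, which proves part 2.

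By Euler's identity, $w(t)\cdot t=(d+1)V(t)$. By convexity,
$$d\cdot V(t)=w(t)\cdot t-V(t)\ge w(t)\cdot t'-V(t')=(w(t)-w(t'))\cdot t'+d\cdot V(t').\qquad\square$$

### A.3. Edges and circuits

A *simple vertex* of $P\in\mathcal D$ is a point of the open cube at which exactly $d+1$ pieces of $\psi_P$ are active, with affinely independent slopes. An *edge* is a segment joining two distinct simple vertices $v_-$ and $v_+$ that share $d$ active slopes $p_1,\dots,p_d$. Let $q_\pm$ be the remaining active slope at $v_\pm$. By section A.1, simple vertices and edges persist under small changes of the atoms and weights.

Set $n=v_+-v_-$ and $y=d^{-1}\sum_ip_i$. Comparing the pieces at the two ends gives
$$n\cdot(p_i-y)=0,\qquad n\cdot(q_+-y)>0>n\cdot(q_--y).$$
The balanced measures on $\{p_1,\dots,p_d,q_-,q_+\}$ form a line. By the last display, its nonzero elements give $q_-$ and $q_+$ nonzero weights of the same sign. We call an element $c$ with $c(q_\pm)>0$ a *circuit* of the edge.

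Fix a pattern $s$. For $\varepsilon\in\{-1,1\}$, let
$$N_\varepsilon=\Big\{n:\ \varepsilon\int(n\cdot x-\tau)_+\,ds>0\text{ for some }\tau\in\mathbb R\Big\}.$$
Each $N_\varepsilon$ is open. Since $s$ is balanced, it is also invariant under multiplication by nonzero scalars. The union $N_1\cup N_{-1}$ is dense: it contains every $n$ for which $n\cdot x$ has a unique maximizer on the support of $s$, as one sees by taking $\tau$ just below the maximum.

In the next two lemmas, $\succsim$ is continuous and interior neutral, and approves $s$.

**Lemma 2 (One direction).** *Let $P$ have an edge with direction $n\in N_\varepsilon$ and circuit $c$. There is $\rho>0$ such that $P'+\varepsilon\xi c\succsim P'$ whenever $0\le\xi<\rho$ and $P'\in\mathcal D$ has the same support as $P$, with weights within $\rho$ of those of $P$.*

*Proof.* Choose $\tau$ as in the definition of $N_\varepsilon$, different from the values of $n\cdot x$ on the support of $s$. Choose $x_0$ with $n\cdot x_0=\tau$. Let $s'=\sum_zs'_z\delta_z$ be the image of $s$ under $x\mapsto y+\lambda(x-x_0)$. For small $\lambda>0$, each atom $z$ of $s'$ is interior to one of the simplices $T_\pm=\operatorname{conv}\{p_1,\dots,p_d,q_\pm\}$. Define $\kappa_z$ relative to that simplex.

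The measure $s'-\sum_zs'_z\kappa_z$ is balanced and lives on the $p_i$ and $q_\pm$. It therefore equals $\alpha c$ for some $\alpha$. The function $g(x)=(n\cdot(x-y))_+$ is affine on each of $T_\pm$, so
$$\alpha\,c(q_+)g(q_+)=\int g\,ds'=\lambda\int(n\cdot x-\tau)_+\,ds.$$
Hence $\alpha$ is nonzero and has sign $\varepsilon$.

For $P'$ near $P$, there are disjoint balls of fixed radius in the open cube, centered at the two vertices $v'_\pm$ of $P'$, on which
$$\psi_{P'}(u)=\psi_{P'}(v'_\pm)+\max_{x\in T_\pm}x\cdot(u-v'_\pm).$$
Fix weights $m_z\ge0$. For all small $\gamma>0$, uniformly in $P'$, lemma 1 supplies new pieces that exceed $\psi_{P'}$ only inside these balls and give weight $\gamma m_z$ to each $z$. Adding them is an interior transfer, so $P'+\gamma\sum_zm_z\kappa_z\sim P'$.

Apply this with the negative part of $s'$, and then with its positive part:
$$\begin{aligned}P'&\sim P'+\gamma\sum_z(s'_z)^-\kappa_z\ \precsim\ P'+\gamma\sum_z(s'_z)^-\kappa_z+\gamma s'\\&=(P'+\gamma\alpha c)+\gamma\sum_z(s'_z)^+\kappa_z\ \sim\ P'+\gamma\alpha c.\qquad\square\end{aligned}$$

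**Lemma 3 (Both directions).** *If $P$ has an edge with circuit $c$, then $P+\xi c\sim P$ for all small $|\xi|$.*

*Proof.* In steps 1 to 3, we assume that $n\in N_\varepsilon$ for some $\varepsilon$.

*Step 1: covering the edge with three thin cells.* Place the origin of the rank space at the midpoint of the edge. Let $L$ be the average of the pieces $p_1,\dots,p_d$. Their maximum is $L+\pi$, where $\pi(u)=\max_i(p_i-y)\cdot u$. We have $\psi_P\ge L$, with equality exactly on the edge.

The set $\{\pi\le1\}$ is the sum of the line $\mathbb Rn$ and a $(d-1)$-simplex in $n^\perp$. Let $\omega_i$ be the vertex of that simplex at which all the forms $(p_k-y)\cdot u$ with $k\ne i$ equal one. Put $\omega=\omega_1-\omega_2$. Choose a vector $b$ with $b\cdot n=2$ and with $b\cdot\omega$ so large that
$$n'=\omega-\tfrac12(b\cdot\omega)\,n\in N_\varepsilon .$$

Choose an open neighborhood $O$ of the edge, with closure in the open cube, such that:

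- only the pieces $p_i$ and $q_\pm$ are active on $\overline O$;
- $\pm b\cdot u>3/4$ wherever $q_\pm$ is active on $\overline O$;
- the volume of $O$ is less than every weight of $P$.

Add to $\psi_P$ the three pieces $L+\eta/2$ and $L\pm\eta\,b\cdot u$. Their slopes are $y$ and $y_\pm=y\pm\eta b$. For small $\eta>0$, these slopes are positive and are not atoms of $P$, and the new pieces lie strictly below $\psi_P$ on $C\setminus O$. The resulting distribution $\hat P$ gives positive weight to all old and new slopes. It comes from an interior transfer, so $\hat P\sim P$.

*Step 2: two neutral directions.* For small $\eta$, the cell of $y$ is the prism
$$\{|b\cdot u|\le1/2,\ \pi(u)\le\eta/2\}.$$
At each of its vertices, the active slopes are $y$, one of $y_\pm$, and $d-1$ of the $p_i$. These vertices are therefore simple.

A side edge of the prism has direction $n$ and circuit
$$c_1=\delta_{y_+}+\delta_{y_-}-2\delta_y.$$
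The edge of a base that joins the vertices omitting $p_1$ and $p_2$ has direction $n'$ and circuit
$$c_2=\sum_i\delta_{p_i}-d\,\delta_y.$$
Both directions lie in the same set $N_\varepsilon$. By lemma 2, the allocation $\hat P+\varepsilon(\xi_1c_1+\xi_2c_2)$ is nondecreasing for $\succsim$ in each of $\xi_1$ and $\xi_2$, on a small square centered at the origin.

Now raise the piece $y$ slightly. Its cell takes positive weight from each of $y_\pm,p_1,\dots,p_d$, and from no other slope. The balanced measures on these points and $y$ are spanned by $c_1$ and $c_2$. By (F), the distribution thus changes by a combination of $c_1$ and $c_2$ with two strictly negative coefficients. Lowering the piece gives two strictly positive coefficients.

By interior neutrality, both new distributions are indifferent to $\hat P$. They are the least and greatest corners of a rectangle in the $(\xi_1,\xi_2)$ plane that has the origin in its interior. Monotonicity then gives
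$$\hat P+\nu\sim\hat P\quad\text{for every small balanced }\nu\text{ on }\{p_1,\dots,p_d,y,y_-,y_+\}.\tag{A.1}$$

*Step 3: the original circuit.* For small $|\xi|$, add the same three pieces to $\psi_{P+\xi c}$, with the pieces $y_\pm$ shifted up by small amounts $t_\pm$ of either sign. The properties of $O$ persist, so this is again an interior transfer.

The resulting weight of $q_+$ is continuous in $(\xi,t_+)$. It does not depend on $t_-$, by the second property of $O$. At $\xi=0$ it is strictly decreasing in $t_+$, since the piece $y_+$ exceeds the piece $q_+$ at $v_+$ but not on the whole of the old cell. The same statements hold for $q_-$ and $t_-$.

By the intermediate value theorem, there are $t_\pm(\xi)$, tending to zero with $\xi$, for which $q_\pm$ have the same weights as under $\hat P$. Call the resulting distribution $\hat P_\xi$. All atoms of $P$ other than the $p_i$ and $q_\pm$ keep their weights. So $\hat P_\xi-\hat P$ is a measure of the kind in (A.1), and
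$$P+\xi c\sim\hat P_\xi\sim\hat P\sim P.$$

*Step 4: arbitrary directions.* Choose rotations $R_k$ tending to the identity with $R_kn\in N_1\cup N_{-1}$. Let $P^k$ and $c^k$ be the images of $P$ and $c$ under $x\mapsto\mathbf 1+R_k(x-\mathbf 1)$. There is $\xi_0>0$ such that, for large $k$ and all $|\xi|\le\xi_0$, the distribution $P^k+\xi c^k\in\mathcal D$ has an edge parallel to $R_kn$ with circuit $c^k$. By steps 1 to 3, its indifference class is locally constant in $\xi$, hence constant. Let $k\to\infty$ and use continuity. $\square$

## Appendix B. Proofs of the main results

### Proof of proposition 2

Let $\psi^+\ge\psi^-$ be as in definition 4. Let $\theta=\psi^+-\psi^-$ on $C$, extended by zero outside $C$, and assume $\theta\not\equiv0$. By (2.1), $P^+\succsim P^-$. We prove the converse.

*Step 0: general position.* Take an affine map $A$ close to the identity with $A(C)\subset C$. Replace $\psi^\pm$ by $\psi^\pm\circ A$ plus a linear function that restores the mean. By (F), the same linear function works for both. The new pair is again an interior transfer, and it converges to the original pair as $A$ tends to the identity.

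By continuity and a generic choice of $A$, we may thus assume that $\psi^\pm$ are locally affine outside a finite union $\mathcal H$ of hyperplanes, none of the form $\{u_j=\text{constant}\}$. Add to $\mathcal H$ the hyperplanes $u_i-\frac12=\pm(u_j-\frac12)$ for $i\ne j$. Then
$$\sigma(u)=\max_j|u_j-\tfrac12|-\tfrac12$$
is also locally affine outside $\mathcal H$. This polyhedral function vanishes on the boundary of $C$ and is negative inside.

*Step 1: a copy of $s$ that lowers the potential on average.* Since $s$ is not averaging, there is a convex $f$ with $\int f\,ds>0$. Adding a small multiple of $|x|^2$, we may take $f$ strictly convex. Apply lemma 1 with $Z=\operatorname{supp}s$ and any simplex that contains $Z$ in its interior.

Put $t^1_z=K-f(z)$. At a point $u$ that is a subgradient of $f$ at $z$, the piece $z$ strictly exceeds the other pieces from $Z$. It also exceeds $F$ there if $K$ is large. So $w(t^1)>0$. For small $\gamma>0$, choose $t^0$ with $w(t^0)=w(t^1)-\gamma s$. By part 3 of lemma 1,
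$$V(t^0)-V(t^1)\ge\frac\gamma d\int f\,ds>0.$$
By part 1, passing from $\beta_{t^0}$ to $\beta_{t^1}$ adds $\gamma\sum_zs_z\kappa_z$ to the image measure. This equals $\gamma s$, because $s$ is balanced.

Rescale the argument and multiply by a positive constant. We obtain polyhedral functions $\beta^0$ and $\beta^1$ such that:

- $\beta=\beta^1-\beta^0$ is supported inside the ball of radius $1/3$ about the origin, and $\int\beta=-1$;
- on that ball, the image measure under $\nabla\beta^1$ minus the image measure under $\nabla\beta^0$ is a copy of $s$.

*Step 2: repetition on a lattice.* Let $\mathbb L$ be a rotation of $\mathbb Z^d$ with no nonzero vector parallel to a coordinate axis. Almost every rotation has this property. For small $\ell>0$, let $E$ be the finite nonempty set of $p\in\ell\mathbb L$ with $\theta(p)>0$ and $\operatorname{dist}(p,\mathcal H)>\ell$. Let $B_p$ be the ball of radius $\ell/3$ about $p$. For $i=0,1$, define
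$$a^i(u)=\max_{p\in E}\Big\{K'\big(p\cdot u-\tfrac12|p|^2\big)+\theta(p)\,\beta^i\Big(\frac{u-p}{\ell}\Big)\Big\}.$$

On $B_p$, the quantity $p\cdot u-\frac12|p|^2$ exceeds its counterpart for any other lattice point by at least $\ell^2/6$. Choose $K'$ so large that term $p$ attains the maximum on $B_p$, for both $i$ and all $p\in E$. Outside the balls, the terms for $i=0$ and $i=1$ coincide. Hence
$$a^1-a^0=\sum_{p\in E}\theta(p)\,\beta\Big(\frac{\cdot-p}\ell\Big).$$
Subtract the same linear function from $a^0$ and $a^1$ so that $\int_C\nabla a^0=\int_C\nabla a^1=0$.

We claim that
$$\sup_{r\in C}\,|\Lambda(a^1-a^0+\theta)(r)|\to0\quad\text{as }\ell\to0.\tag{B.1}$$
The proof is Weyl's equidistribution argument. The function $\chi(v)=\sum_{p\in\mathbb L}\beta(v-p)$ is continuous and $\mathbb L$-periodic, with mean $-1$. The difference $a^1-a^0$ is bounded uniformly in $\ell$. Since $\theta$ is Lipschitz, this difference equals $\theta(u)\chi(u/\ell)+O(\ell)$ outside the $2\ell$-neighborhood of $\mathcal H$.

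By step 0, that neighborhood meets every slice $C\cap\{u_j=r_j\}$ in $(d-1)$-dimensional measure $O(\ell)$, uniformly in $r_j$. So (2.1) gives
$$\Lambda_j(a^1-a^0+\theta)(r)=\int_{[0,r_{-j}]}\theta(u)\big(\chi(u/\ell)+1\big)\Big|_{u_j=r_j}du_{-j}+O(\ell).$$
By Fejér's theorem, $\chi+1$ is a uniform limit of finite linear combinations of the functions $e^{2\pi\mathrm i\,k\cdot v}$ with $k\in\mathbb L\setminus\{0\}$. Each such $k$ has a nonzero coordinate other than the $j$-th. Integrating by parts in that coordinate shows that its contribution is $O(\ell)$, uniformly in $r$. This proves (B.1).

*Step 3: absorbing the error.* Fix $\delta>0$ such that $\theta$ and $a^1-a^0$ are supported in $[\delta,1-\delta]^d$ for all small $\ell$. Then $\Lambda_j(a^1-a^0+\theta)(r)$ vanishes unless $r\ge\delta\mathbf 1$ and $r_j\le1-\delta$. On that compact set, $\Lambda_j\sigma$ is bounded above by a negative constant. Elsewhere it is nonpositive. So for any $\eta>0$, (B.1) lets us fix $\ell$ such that
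$$\Lambda(a^1-a^0+\theta+\eta\sigma)\le0\quad\text{on }C.\tag{B.2}$$

*Step 4: alternation.* Take $\eta$ so small that $\psi^++\eta\sigma$ has positive slopes on $C$, and fix $\ell$ as in step 3. For $0\le k\le N$, put
$$\varphi_k=\Big(1-\frac kN\Big)(\psi^++\eta\sigma)+\frac kN\,\psi^-,\qquad P^i_k=P_{\varphi_k+a^i/N}.$$
The functions $\varphi_k+a^i/N$ are polyhedral. For large $N$, all the $P^i_k$ belong to $\mathcal D$.

The function $\varphi_k$ is affine on each $B_p$. Replacing $a^0$ by $a^1$ on one ball therefore adds a copy of $s$ to the distribution, and keeps it in $\mathcal D$. Treating the balls one at a time gives $P^1_k\succsim P^0_k$.

Next, by (B.2),
$$\mathcal L_{P^0_{k+1}}-\mathcal L_{P^1_k}=-\frac1N\Lambda(a^1-a^0+\theta+\eta\sigma)\ge0,$$
so $P^0_{k+1}\succsim P^1_k$. By transitivity, $P^0_N\succsim P^0_0$. Letting $N\to\infty$ gives $P^-\succsim P_{\psi^++\eta\sigma}$, and then letting $\eta\to0$ gives $P^-\succsim P^+$. The number of atoms is bounded in each of these two limits. $\square$

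### Proof of proposition 3

Fix a box $B=[m,M]^d$ with $0<m<1<M$, and fix $\delta\in(0,1/2)$. Call a polyhedral function $\psi$ on $\mathbb R^d$ *$\delta$-framed* if, for every $j$, we have $\partial_j\psi=m$ where $u_j<\delta$, and $\partial_j\psi=M$ where $u_j>1-\delta$. Its gradient then lies in $B$.

Let $\mathcal F$ be the set of $\delta$-framed $\psi$ such that $P_\psi$ has mean $\mathbf 1$. This set is convex, and the uniform distance on it is finite.

In steps 1 to 3, we show that each $\psi_0\in\mathcal F$ has an $\eta>0$ such that $P_{\psi_1}\sim P_{\psi_0}$ for all $\psi_1\in\mathcal F$ with $\|\psi_1-\psi_0\|_\infty\le\eta$. Since $\mathcal F$ is connected, all the $P_\psi$ with $\psi\in\mathcal F$ are then indifferent.

*Step 1: restoring the mean.* For a $(\delta/2)$-framed $\psi$ and $\|\zeta\|_\infty\le\delta/4$, let
$$\Theta_\psi(\zeta)=\int_C\psi(u+\zeta)\,du-\mathbf 1\cdot\zeta .$$
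The gradient of $\Theta_\psi$ is the mean of $P_{\psi(\cdot+\zeta)}$ minus $\mathbf 1$.

Call a point a *vertex* of $\psi$ if the active slopes there affinely span $\mathbb R^d$. The slopes of $\psi$ include the corners of $B$. So no nonempty cell contains a line, and each such cell contains a vertex. If $u_j<\delta/2$ or $u_j>1-\delta/2$, all slopes active at $u$ have the same $j$-th coordinate. Hence all vertices of $\psi(\cdot+\zeta)$ lie in the open cube.

The midpoint convexity inequality for $\psi$ is strict in every direction at a vertex, so $\Theta_\psi$ is strictly convex. The minimizer of $\Theta_{\psi_0}$ is the origin. We can therefore choose $\eta$ such that $\Theta_\psi$ has a minimizer $\zeta(\psi)$ with $\|\zeta(\psi)\|_\infty<\delta/4$ whenever $\|\psi-\psi_0\|_\infty\le2\eta$. This minimizer is unique, hence continuous in $\psi$. It is zero on $\mathcal F$.

*Step 2: a finite-dimensional family.* Given $\psi_1$, choose a finite product grid $\Gamma\subset B$ that contains all slopes of $\psi_0$ and $\psi_1$, and hence the corners of $B$. For $h\in\mathbb R^\Gamma$, let
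$$\psi^h(u)=\max_{x\in\Gamma}\{x\cdot u-h_x\}.$$
Then $\psi_i=\psi^{h^i}$, where $h^i_x=\sup_u\{x\cdot u-\psi_i(u)\}$. This supremum is attained in $[\delta,1-\delta]^d$. So the difference quotients of $h^i$ along the coordinate directions lie in $[\delta,1-\delta]$. Also, $\|h^1-h^0\|_\infty\le\eta$.

Let $H$ be the set of $h$ such that:

- $\|h-h^0\|_\infty<2\eta$;
- all difference quotients along the coordinate directions lie in $(\delta/2,1-\delta/2)$;
- each piece of $\psi^h$ is the only active one at some point of $\mathbb R^d$.

The set $H$ is open and convex. Adding a small positive multiple of $|x|^2$ to $h^i$ gives an element of $H$, so $h^0,h^1\in\overline H$.

For $h\in\overline H$, the function $\psi^h$ is $(\delta/2)$-framed. Indeed, if $u_j<\delta/2$ and $x_j>m$, replacing $x_j$ by $m$ strictly increases $x\cdot u-h_x$, and the case $u_j>1-\delta/2$ is symmetric. Moreover, $\psi^h$ is within $2\eta$ of $\psi_0$.

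Let $P(h)\in\mathcal D$ be the distribution with potential $\psi^h(\cdot+\zeta(\psi^h))$. It is continuous in $h\in\overline H$, and $P(h^i)=P_{\psi_i}$. For $h\in H$, each cell of this potential is convex, has nonempty interior, and contains a point of the open cube. Hence $P(h)$ has support exactly $\Gamma$.

*Step 3: the circuits span all directions.* If $d+2$ pieces agree at a point, an affine dependency between their slopes gives a nontrivial linear equation for $h$. So all vertices are simple when $h\in H$ avoids a finite union of hyperplanes.

Fix such an $h$. The convex hulls of the active slopes at the vertices form the regular triangulation of $B$ induced by $h$ (see De Loera, Rambau and Santos, 2010). Since all vertices lie in the open cube, any two simplices with a common facet define an edge of $P(h)$.

Suppose a function on $\Gamma$ integrates to zero against the circuits of all these edges. It then agrees with a single affine function on the vertices of each pair of adjacent simplices, and hence on all of $\Gamma$. The circuits therefore span the balanced measures on $\Gamma$.

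These edges persist on a neighborhood of $P(h)$ among the elements of $\mathcal D$ with support $\Gamma$. By lemma 3, the indifference class is constant on every segment in that neighborhood that is parallel to a circuit. It is therefore constant near $P(h)$.

It follows that the class of $P(h)$ is constant on each of the finitely many open convex regions into which the hyperplanes cut $H$. By continuity, it is constant on their closures. These finitely many closed sets cover the connected set $\overline H$. Hence $P_{\psi_0}\sim P_{\psi_1}$.

*Step 4: approximation.* Let $P,P'\in\mathcal D$, and choose $B$ with both supports in its interior. For a small vector $\gamma$, set
$$\psi_{\delta,\gamma}(u)=\min_{v\in[\delta,1-\delta]^d}\Big\{\psi_P(v)+\gamma\cdot v+\max_{x\in B}x\cdot(u-v)\Big\}.$$
This function is polyhedral. The slopes of $\psi_P(v)+\gamma\cdot v$ lie in $B$, so the minimum is attained at the point of $[\delta,1-\delta]^d$ nearest to $u$. Thus $\psi_{\delta,\gamma}$ is $\delta$-framed, and its gradient takes at most $3^d|\operatorname{supp}P|$ values.

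The mean of that gradient on $C$ is $\mu_\delta+(1-2\delta)\gamma$, where $\mu_\delta=\mathbf 1+O(\delta)$ does not depend on $\gamma$. Choosing $\gamma=(\mathbf 1-\mu_\delta)/(1-2\delta)$ gives an element of $\mathcal F$. Its distribution $P_\delta$ tends to $P$ as $\delta\to0$. Construct $P'_\delta$ in the same way. Then $P_\delta\sim P'_\delta$, and continuity gives $P\sim P'$. $\square$

### Proof of proposition 1

Part 2 follows from propositions 2 and 3. We prove part 1.

The functional $S_{UM}$ is continuous by section A.1. It is nondecreasing in the Lorenz order, because Fubini's theorem gives
$$S_{UM}(P)=1-d+\sum_j\int_0^1\mathcal L_{P,j}\big(\mathbf 1-(1-t)e_j\big)\,dt.$$

Let $P'-P$ be a copy of an averaging pattern. The function $f(x)=\max_{u\in C}\{u\cdot x-\psi_P(u)\}$ is convex, and so
$$\int_Cu\cdot Q_{P'}\le\int_C\psi_P+\int f\,dP'\le\int_C\psi_P+\int f\,dP=\int_Cu\cdot Q_P.$$
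Hence $S_{UM}(P')\ge S_{UM}(P)$.

Finally, let $U'$ be an independent copy of $U$. Then
$$S_{UM}(\delta_{\mathbf 1})-S_{UM}(P)=\tfrac12\,\mathbb E\big[(U-U')\cdot(Q_P(U)-Q_P(U'))\big].$$
The integrand is nonnegative, and it is positive when $U$ and $U'$ are interior to different cells. So $\delta_{\mathbf 1}$ is the unique maximizer of $S_{UM}$, and the criterion is nontrivial. $\square$

### Proof of proposition 4

Cancel any points common to the lists $(x^i)$ and $(y^i)$. By proposition 1, after translating and dilating these points, there are a nonnegative measure $R$ and $\gamma>0$ such that
$$I\Big(R+\gamma\sum_i\delta_{y^i}\Big)>I\Big(R+\gamma\sum_i\delta_{x^i}\Big).$$
Approximate $\gamma$ and the weights of $R$ by rationals with a common denominator $N$, keeping the total mass equal to one. Translate all atoms by one small vector to restore the mean. By continuity, the inequality remains strict.

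Both distributions now describe populations of $N$ individuals. One is obtained from the other by $N\gamma$ successive copies of $s$, each involving at most $k$ individuals. At least one of these strictly increases $I$. $\square$

### Proof of proposition 5

The support function of the Lorenz zonoid of $P$ in direction $(-\tau,n)$ is $\int(n\cdot x-\tau)_+\,dP$. By Popoviciu's inequality, no copy of the pattern in example 4 increases it. A criterion that respects the zonoid order therefore approves that pattern.

The switches in example 1 preserve marginals. A criterion that is indifferent between allocations with the same marginals therefore approves them.

In both cases, part 2 of proposition 1 applies. $\square$
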